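\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Exponents and Complete Expansions\\ for Wide Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite width effects in neural networks are measured by correlation functions, which are averages of products of the network map and its contracted parameter derivatives. Andreassen and Dyer conjectured a power law bound on these functions for convolutional networks, and proved it for linear networks and for one hidden layer. We determine the optimal power. At any depth, with skip connections and average or max pooling, a piecewise smooth activation and arbitrary inputs, every correlation function has a complete asymptotic series $n^{s_*}(a_0+a_1/n+\cdots)$ in the width $n$. The exponent $s_*$ is given by the largest Euler characteristic in a finite set of graphs. It depends on the activation only through the polynomial degree of its pieces, and for each degree it cannot be lowered. It never exceeds the conjectured exponent and can be far smaller: for ReLU networks with $m$ pairwise contracted factors it is at most $-m(m-2)/4$, against the conjectured $1-m/2$. For piecewise linear activations $s_*$ is the exponent of a deep linear network, and the bound needs only the readout to be random.
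\end{abstract}

\section{Introduction}

At infinite width, the training of a network $f$ is governed by a constant neural tangent kernel (NTK), $\Theta(x,x')=\sum_\mu\partial_\mu f(x)\,\partial_\mu f(x')$ \cite{JGH}. The corrections at finite width $n$ involve contractions of higher derivatives of $f$ \cite{DG,HY}. To know which corrections matter, one needs the size of these contractions as a function of $n$.

Dyer and Gur-Ari \cite{DG} conjectured a bound $\cO(n^{s_C})$, where $s_C$ is computed from the sizes of the clusters of contracted factors. Andreassen and Dyer \cite{AD} extended the conjecture to networks with convolutions, skip connections and pooling. Their main theorem proves it for deep linear networks and for smooth networks with one hidden layer.

Even where it holds, the bound need not describe the true scaling. Aitken and Gur-Ari \cite{AG} measured a correlation function that decays as $n^{-1}$ for tanh, as predicted, but as $n^{-2}$ for linear, ReLU and hard-sigmoid networks. In all their experiments, piecewise linear networks scaled like linear ones. This leaves three questions. Does a correlation function always follow a power law? What is the best power? Which property of the activation selects it? We answer these questions for the architectures of \cite{AD}, with max pooling added.

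\paragraph{Primary contributions}
\begin{itemize}
\item We give Feynman rules for an exponent $s_*\le s_C$, prove a complete expansion starting at $n^{s_*}$, and show that $s_*$ is optimal for every architecture, contraction pattern and degree of the activation (Theorem~\ref{thm:main}). The conjecture of \cite{AD} follows from the inequality $s_*\le s_C$.
\item For piecewise linear activations we reduce $s_*$ to a count of curves and identify it with the deep linear exponent. The resulting bound holds for any hidden weights with bounded normalized operator norms (Theorem~\ref{thm:pl}).
\item We expand all joint cumulants of clusters. In particular, the NTK has variance $\cO(n^{-1})$ in all these networks, as predicted in \cite{AD} (Theorem~\ref{thm:cum}).
\item We give conditions under which the conjectured exponent is optimal, and examples in which it is too large at every depth (Proposition~\ref{prop:compare}).
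\end{itemize}

\section{Related work}

For fully connected networks, the bound $\cO(n^{s_C})$ was proved in \cite{DG} for linear activations, for one hidden layer, and for ReLU with all inputs equal. It was proved in \cite{AG} for polynomial activations. The use of Euler characteristics to count powers of $n$ in linear networks comes from \cite{DG,AD}, and our derivative trees are related to the forests of \cite{AG}. The closest earlier improvement of the exponent for a non-linear network is that of Littwin, Galanti, Wolf and Yang \cite{LGWY}. They obtain the order $n^{1-r}$ for an $r$-th derivative contracted with $r$ copies of a gradient in a fully connected ReLU network. This is the star graph of Section~\ref{sec:examples}.

Hanin \cite{Hanin} proves cumulant bounds and expansions for the outputs and input derivatives of fully connected networks, assuming a smooth activation or non-degenerate limiting covariances. Our treatment of the forward pass adapts his induction on cumulants of channel averages. Recursions for corrections to the NTK and related tensors of fully connected networks are derived in \cite{RYH,GMG}. Rates of order $n^{-1/2}$ for general architectures are proved in \cite{AMT,Mosig}. The second of these papers covers the NTK, for activations with Lipschitz derivative and under a non-degeneracy condition.

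We use the Gaussian conditioning method of \cite{Bolthausen,BM}. From Yang's tensor programs \cite{Yang} we take the idea that a linear relation which holds at infinite width already holds at large finite width. The replacement of ReLU gates by coin flips in Appendix~\ref{app:pl} is due to Hanin and Nica \cite{HN}, and was applied to correlation functions in \cite{DG}.

\section{Theory}\label{sec:theory}

A network has hidden layers $\ell=1,\dots,D$, each with $n$ channels and a fixed number of pixels. The activation at pixel $r$ is $\alpha^{(\ell)}_r=\sigma(\tilde\alpha^{(\ell)}_r)\in\R^n$. The first layer is $\tilde\alpha^{(1)}_r=\sum_b x_{r,b}U_b$, where $U_b\in\R^n$ and $x_{r,b}$ runs over the normalized entries of a patch of the input. Later layers are built from the following operations.
\begin{itemize}
\item \textbf{Convolutional and dense layers.} With one $n\times n$ matrix for each of $k$ filter taps,
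\[
\tilde\alpha^{(\ell)}_r=\frac1{\sqrt{kn}}\sum_{a}W^{(\ell)}_a\alpha^{(\ell-1)}_{r+a}.
\]
A dense layer has one output pixel and one tap for each input pixel. Convolutions are periodic or unpadded.\footnote{Zero padding only removes summands. All upper bounds and expansions below hold for it with the same proofs.}
\item \textbf{Skip connections.} A term $\alpha^{(\ell')}_r$, with $1\le\ell'<\ell$, may be added to such a layer.
\item \textbf{Pooling.} Here $\tilde\alpha^{(\ell)}_r$ is the average, or the channelwise maximum, of $\alpha^{(\ell-1)}$ over a window. A pooling layer may omit $\sigma$.
\end{itemize}
The output is $f=(kn)^{-1/2}\sum_rV_r\cdot\alpha_r^{(D)}$, with $k$ the number of pixels of layer $D$. This includes both readouts of \cite{AD}. The parameters $\theta=(U,W,V)$ are independent standard Gaussians, and everything but $n$ is held fixed.

The activation is \emph{piecewise smooth}. That is, $\R$ splits into finitely many intervals, and on each of them $\sigma$ agrees with a smooth function whose derivatives of all orders $j\ge0$ are polynomially bounded on that interval. Continuity is not required. For $q\ge1$, we say that $\sigma$ has \emph{degree at most $q$} if every piece is a polynomial of degree at most $q$. The value $q=\infty$ imposes no restriction. Thus one can take $q=1$ for ReLU, $q=2$ for squared ReLU and hard-swish, and $q=\infty$ for tanh and ELU.

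Derivatives are taken as in automatic differentiation. We freeze the piece of $\sigma$ used by each unit and the first maximizer of each window, and differentiate the resulting smooth function of $\theta$. This gives the ordinary derivative wherever these choices are locally constant.

\begin{definition}
Let $G$ be a multigraph, possibly with loops, with vertices $1,\dots,m$ and edge set $E$. Given inputs $x_1,\dots,x_m$, put
\[
X_G=\sum_{(\mu_e)_{e\in E}}\ \prod_{v=1}^m\Big[\Big(\prod_{e\ni v}\partial_{\mu_e}\Big)f(x_v)\Big],
\]
where each $\mu_e$ runs over all parameters and a loop acts twice. For even $m$, $C=\E X_G$ is a \emph{correlation function}. The components of $G$ are its \emph{clusters}. We write $n_e$ and $n_o$ for the numbers of clusters of even and odd size.
\end{definition}

For odd $m$ the mean of $X_G$ vanishes, by the symmetry $V\to-V$.

\begin{conjecture}[\cite{DG,AD}]\label{conj}
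$C=\cO(n^{s_C})$, where $s_C=n_e+n_o/2-m/2$.
\end{conjecture}

The exponent that replaces $s_C$ is defined by diagrams which record layers and ignore pixels and taps.

\begin{definition}\label{def:tree}
A \emph{derivative tree} for a vertex $v$ of $G$ is a rooted tree of nodes and lines with the following properties.
\begin{enumerate}
\item The root lies in layer $D$ and carries a $V$-line, whose only endpoint is the root.
\item A node of layer $\ell$ emits at most $q$ lines, and at most one if the layer omits $\sigma$. Each emitted line stands for a kind of summand of $\tilde\alpha^{(\ell)}$. It is a $U$-line with no other endpoint if $\ell=1$, a $W^{(\ell)}$-line to a new node of layer $\ell-1$ for a matrix product, or an identity line to a new node of the layer read by a skip connection or by pooling.
\item The half-edges at $v$ are placed on distinct $U$-, $W$- or $V$-lines, called \emph{marked}. Every emitted line is marked or has a marked line below it.
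\end{enumerate}
\end{definition}

\begin{definition}\label{def:feyn}
A \emph{Feynman diagram} $\gamma$ consists of a derivative tree for each vertex of $G$ and a partial pairing of lines of equal type $U$, $W^{(\ell)}$ or $V$. The two lines marked by an edge of $G$ must be paired with each other, and every $V$-line must be paired. Unmarked $W$-lines may be left unpaired.

Identify the two ends of each identity line, and the corresponding endpoints of paired lines. The \emph{index graph} $\Gamma(\gamma)$ has the resulting classes of nodes as its vertices. It has one edge for each pair of $W$-lines and one for each unpaired $W$-line. Let $\chi(\gamma)$ be its number of vertices minus its number of edges, and put
\[
s_*=\max_\gamma\chi(\gamma)-\frac m2 .
\]
\end{definition}

There are finitely many diagrams, even for $q=\infty$. If there are none, then $X_G=0$ by Lemma~\ref{lem:tree} below, and we put $s_*=-\infty$. Unpaired lines have no counterpart in the diagrams of \cite{DG,AD}. They account for the correlation between a weight and the non-linearity that it feeds.

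We write $C\sim n^s\sum_ja_jn^{-j}$ if $C=n^s\big(\sum_{j<N}a_jn^{-j}+\cO(n^{-N})\big)$ for every $N$.

\begin{thm}\label{thm:main}
Fix an architecture, a degree $q\in\{1,2,\dots,\infty\}$, and a graph $G$ with $m$ even and $s_*>-\infty$.
\begin{enumerate}
\item[(a)] For every activation of degree at most $q$ and all inputs,
\[
C\sim n^{s_*}\sum_{j\ge0}a_jn^{-j}.
\]
\item[(b)] There are an activation of degree at most $q$ and inputs for which $a_0>0$. For finite $q$, the activation can be taken of class $C^{q-1}$.
\item[(c)] $s_*\le s_C$.
\end{enumerate}
\end{thm}

No condition is placed on the inputs, which may coincide or have repeated or vanishing patches. Part (a) follows from three lemmas, proved in the appendices. The first one organizes the chain rule. We write $A=n^{-1/2}W$ for any of the matrices.

\begin{lemma}\label{lem:tree}
The tensor $\sqrt n\,\partial_{\mu_1}\cdots\partial_{\mu_r}f(x)$ is a linear combination of values of derivative trees, each decorated with a choice of pixels and of weight matrices and vectors. The coefficients do not depend on $n$, and are positive if the entries of $x$ are positive.

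The value of a tree is the sum, over a channel index for each node, of a product of factors. A node with index $i$ that emits $j$ lines gives $\sigma^{(j)}(\tilde\alpha_i)$, with $\sigma$ the identity if the layer omits it. An unmarked line gives $V_i$, $A_{ik}$ or $\delta_{ik}$ according to its type. In max pooling, $\delta_{ik}$ is multiplied by the indicator that the pixel is selected in channel $i$. A line marked by $\mu$ gives $\partial_\mu V_i$, $\partial_\mu A_{ik}$ or $\partial_\mu U_i$.
\end{lemma}

The second lemma describes the forward pass. List the matrix-vector products needed for all the inputs, in order of evaluation, as
\[
g^t=A_{w(t)}h^t,\qquad t=1,\dots,T,
\]
where $w=(\ell,a)$ names a matrix. Let $y_i^t$ collect the $i$-th entries of the vectors $U_b$ and of $g^1,\dots,g^t$. Let $\cF_t$ be generated by $y^t_1,\dots,y^t_n$, and put $y_i=y_i^T$ and $\cF=\cF_T$.

Call a function \emph{tame} if it is Borel, polynomially bounded and independent of $n$. All operations other than the listed products act on each channel separately. Hence $h^t_i=\phi_t(y_i^{t-1})$ with $\phi_t$ tame, and the node factors and indicators in Lemma~\ref{lem:tree} are tame functions of $y_i$. For tame $\phi$ put $\av\phi=\frac1n\sum_i\phi(y_i)$.

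Write $\kappa$ for joint cumulants. A family of random sequences, indexed by $n$ and with all moments finite, is \emph{regular} if for all $r\ge1$ and all members $Y_1,\dots,Y_r$ there is an expansion
\[
\kappa(Y_1,\dots,Y_r)\sim n^{1-r}\sum_{j\ge0}b_jn^{-j}.
\]
An event is \emph{overwhelming} if its complement has probability $\cO(n^{-N})$ for every $N$.

\begin{lemma}\label{lem:forward}
There are a probability measure $\nu$ with all moments finite, sets $B_w\subset\{t:w(t)=w\}$, both independent of $n$, and an overwhelming event $\Omega\in\cF$ with the following properties.
\begin{enumerate}
\item[(a)] The matrix $K_w=(\nu(\phi_s\phi_t))_{s,t\in B_w}$ is positive definite. On $\Omega$, so is $\hat K_w=(\av{\phi_s\phi_t})_{s,t\in B_w}$, and the vectors $h^s$, $s\in B_w$, span all $h^t$ with $w(t)=w$.
\item[(b)] Call a \emph{monomial} a constant times a product of averages $\av\phi$ and entries of the $\hat K_w^{-1}$, set to zero off $\Omega$. The monomials form a regular family. The mean of a monomial $Y$ converges to the number $Y(\nu)$ obtained by replacing $\av\phi$ by $\nu(\phi)$ and $\hat K_w$ by $K_w$.
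\end{enumerate}
\end{lemma}

The third lemma integrates out everything except the forward pass.

\begin{lemma}\label{lem:rules}
On $\Omega$,
\begin{equation}\label{eq:rules}
\E[X_G\mid\cF]=\sum_\tau n^{\chi_\tau-m/2}\,Y_\tau .
\end{equation}
Here $\tau$ runs over a finite set independent of $n$, the $Y_\tau$ are monomials, and the $\chi_\tau$ are integers with $\chi_\tau\le\max_\gamma\chi(\gamma)$. If $G_1,\dots,G_r$ are the clusters of $G$, then $\kappa(X_{G_1},\dots,X_{G_r}\mid\cF)$ has the same form on $\Omega$, with all $\chi_\tau\le1$. For odd $m$ both sums are empty.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Since $|X_G|$ is bounded by a polynomial in $n$ and $|\theta|$, its $L^2$ norm grows at most polynomially in $n$. By Cauchy--Schwarz, the complement of $\Omega$ contributes $\cO(n^{-N})$ to $C$ for every $N$. Now take expectations in \eqref{eq:rules} and use Lemma~\ref{lem:forward}(b) with $r=1$. This proves (a), with
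\begin{equation}\label{eq:lead}
a_0=\sum_{\tau:\ \chi_\tau=s_*+m/2}Y_\tau(\nu).
\end{equation}

For (c), note that $\chi(\gamma)$ is at most the number of components of $\Gamma(\gamma)$. The trees of a cluster lie in a single component. Each component contains a positive even number of trees, because all $V$-lines are paired. Each component therefore contains an even cluster or at least two odd ones, so there are at most $n_e+n_o/2$ components.
\end{proof}

Part (b) is proved in Appendix~\ref{app:opt}.

\subsection{Piecewise linear networks}

For $q=1$ there is a much simpler recipe. Number the layers that carry weights by \emph{levels} $0,\dots,d$, so that $U$ has level $0$ and $V$ has level $d$.

\begin{definition}\label{def:curves}
A \emph{labelling} of $G$ gives each edge a level, in such a way that the half-edges at any vertex have distinct levels. Draw each vertex as a vertical segment, with an output end on top and an input end at the bottom, and cut it at the levels of its edges. For each edge $uv$, join the two loose ends just above its cuts on $u$ and $v$, and join the two just below. The result consists of $L$ closed curves and $m$ arcs. Let $R$ be the number of arcs with two output ends, and put
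\[
\rho(G)=\max_{\textnormal{labellings}}(L+R)-|E|,
\]
with $\rho(G)=-\infty$ if there is no labelling.
\end{definition}

Let $\Lambda$ be the maximum of $1$ and of all the numbers $n^{-1/2}\|W^{(\ell)}_a\|_{\rm op}$ and $n^{-1/2}|U_b|$.

\begin{thm}\label{thm:pl}
Let $q=1$.
\begin{enumerate}
\item[(a)] For every $G$, $n$ and $1\le p<\infty$, and every value of $U$ and $W$,
\[
\big(\E_V|X_G|^p\big)^{1/p}\le c\,\Lambda^{md}\,n^{\rho(G)}.
\]
The constant $c$ depends only on $G$, $p$, $\sigma$, the architecture and a bound on the inputs.
\item[(b)] For even $m$, $s_*=\rho(G)$. If this number is finite, then $a_0>0$ for every linear network without max pooling at inputs with positive entries. Also $a_0>0$ for the fully connected ReLU network without skip connections at equal non-zero inputs.
\end{enumerate}
\end{thm}

So every piecewise linear network obeys the exact exponent of the linear network of the same depth, and ReLU attains it. This explains the observation of \cite{AG}. Part (a) applies to non-Gaussian, orthogonal or pretrained hidden weights, provided that $\Lambda$ has bounded moments and the readout is drawn independently. The proof is in Appendix~\ref{app:pl}.

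\subsection{Fluctuations and evolution}

\begin{thm}\label{thm:cum}
Let $G_1,\dots,G_r$ be connected, with $m$ vertices in total. For every piecewise smooth activation and all inputs,
\[
\kappa(X_{G_1},\dots,X_{G_r})\sim n^{1-m/2}\sum_{j\ge0}b_jn^{-j}.
\]
In particular, $\operatorname{Var}[\Theta(x,x')]\sim n^{-1}\sum_jb_jn^{-j}$.
\end{thm}

The proof is in Appendix~\ref{app:rules}.

Applying Theorem~\ref{thm:main} to an even number of copies of a connected graph with $k$ vertices gives $\|X_G\|_{L^p}=\cO(n^{1-\lceil k/2\rceil})$. We can now follow \cite{DG}. Under gradient flow on the squared loss, a time derivative attaches a new vertex to a cluster and multiplies by a residual. Every term of $d^j\Theta/dt^j$, $j\ge1$, thus contains a cluster with at least three vertices, and is $\cO(n^{-1})$ in every $L^p$ at $t=0$. For an activation with kinks these derivatives are taken with frozen pieces, so they do not account for units that cross a kink at later times.

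\section{Examples}\label{sec:examples}

We now compare $s_*$ with $s_C$. Throughout, $m$ is even and $\Delta$ is the largest degree in $G$.

\begin{prop}\label{prop:compare}
\begin{enumerate}
\item[(a)] If $q\ge\Delta$, then $s_*=s_C$. The same holds if $q^D\ge\Delta$ and every layer $\ell\ge2$ has a skip connection from layer $\ell-1$.
\item[(b)] Suppose that $q$ is finite, there are no skip connections, and all pooling layers omit $\sigma$. If $G$ is the complete graph on $m\ge2q+4$ vertices, then $s_*\le s_C-1$ at every depth.
\item[(c)] If $q=1$ and $G$ is simple with no isolated vertex, then $s_*\le(m-2|E|)/4$. Equality holds for the complete graph when $m$ is a power of two and $d\ge m-2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) In the first case, let each tree with derivatives descend by identity lines to the highest hidden layer with weights, and emit all its marked lines from one node there. Pair the $V$-lines within clusters as far as possible, and pair the leftover lines of the odd clusters. The index graph is a forest with $n_e+n_o/2$ components. In the second case, let the trees branch along identity lines down to layer $1$, where there is room for $q^D$ marked $U$-lines. With the same pairing, the index graph consists of $n_e+n_o/2$ isolated vertices.

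(b) Contract the identity lines and count each pooling layer with the layer beneath it. Nodes still emit at most $q$ lines, and each class now lies in one layer. Suppose that $\chi(\gamma)=1$. Since $\Gamma(\gamma)$ is connected, it is a tree. The derivative tree $T_v$ of a vertex $v$ maps onto a subtree $\Gamma_v$. These subtrees meet pairwise, so by the Helly property of trees they share a vertex $o$.

A path from the root of $T_v$ descends through the layers, so its image is the unique path in $\Gamma(\gamma)$ between its ends. The incoming lines of all non-root nodes of $T_v$ in the class $o$ therefore give the same edge. An edge comes from at most two lines. Hence $T_v$ has at most two nodes in $o$, and at most $2q+2$ lines touching $o$.

For each $u\ne v$, one of these lines is paired with a line of $T_u$. This is clear if the lines marked by $uv$ touch $o$. Otherwise $\Gamma_u$ and $\Gamma_v$ share a second vertex, and hence share an edge at $o$. So $m-1\le2q+2$, a contradiction.

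(c) We use Theorem~\ref{thm:pl}. There are $2|E|-m$ pieces of segments that lie between two cuts. A closed curve runs along such pieces alternately upwards and downwards, so it uses an even number of them. It cannot use just two, as $G$ has no double edge. Thus $L\le(2|E|-m)/4$, and also $R\le m/2$. For equality, take the vertex set $\mathbb F_2^k$, assign distinct levels to its non-zero elements, and give $uv$ the level of $u+v$. Then $R=m/2$, and every piece between two cuts lies on a closed curve of length four.
\end{proof}

By (a) and (b), skip connections can change the optimal exponent when $2\le q<\infty$. They cannot when $q=1$ or $q=\infty$. Table~\ref{tab} lists some values. For the star and the triangle, every labelling has $L=0$ and $R=1$. The star with $r=3$ gives the exponent $-2$ measured in \cite{AG}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Graph & $s_*=s_C$ for $q=\infty$ & $s_*$ for $q=1$\\
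\midrule
One edge ($\Theta$) & $0$ & $0$\\
Star with two leaves, and a point ($d\Theta/dt$) & $-1$ & $-1$\\
Triangle, and a point ($f\operatorname{tr}[(\nabla^2f)^3]$) & $-1$ & $-2$\\
Star with $r$ leaves, $r$ odd & $(1-r)/2$ & $1-r$\\
Complete graph, $m$ a power of two & $1-m/2$ & $-m(m-2)/4$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents, for networks deep enough that a labelling exists.}
\label{tab}
\end{table}

\section{Discussion}

Correlation functions of wide convolutional networks expand in integer powers of the width, even when the activation has kinks or jumps and the inputs are degenerate. The optimal leading power is set by the graph, the layer structure and the degree of the activation. Filter sizes, image sizes and the choice between average and max pooling do not affect it.

The results have limits. Optimality refers to the class of activations of degree at most $q$, and $a_0$ may vanish for a particular activation or input. The constants in Theorems~\ref{thm:main} and~\ref{thm:cum} depend on the depth and on the inputs, and these two theorems use Gaussian weights. Finally, all statements concern initialization. Control of training over a finite time needs a separate argument.

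\appendix

\section{Expansion of derivative tensors}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a set $I$ of labelled derivatives, write $\partial_I$ for their product. Fa\`a di Bruno's formula gives
\[
\partial_I\,\sigma(\tilde\alpha_i)=\sum_{\pi}\sigma^{(|\pi|)}(\tilde\alpha_i)\prod_{J\in\pi}\partial_J\tilde\alpha_i ,
\]
where $\pi$ runs over the partitions of $I$. Terms with $|\pi|>q$ vanish. This creates a node with one emitted line for each block $J$. In $\partial_J\tilde\alpha_i$ we choose one summand of $\tilde\alpha_i$. A matrix summand gives
\[
\partial_J\sum_kA_{ik}\alpha_k=\sum_kA_{ik}\,\partial_J\alpha_k+\sum_{\mu\in J}\sum_k(\partial_\mu A_{ik})\,\partial_{J\setminus\{\mu\}}\alpha_k ,
\]
which is an unmarked or a marked $W$-line. A first layer summand vanishes unless $|J|=1$, and then gives a marked $U$-line. Skip connections and pooling give identity lines; a frozen maximum is the sum over its window of the entries times their selection indicators. Blocks are non-empty, so each emitted line has a mark on or below it.

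Apply the product rule to $\sum_iV_i\alpha_i^{(D)}$, and repeat these steps down through the layers. The coefficients are products of normalization constants and entries of $x$.
\end{proof}

\section{The forward pass}\label{app:forward}

\subsection{Regular families}

For a random sequence, $Y=\cO(n^a)$ means that $\|Y\|_{L^p}=\cO(n^a)$ for all $p<\infty$. The variables $X_G$ and $\av\phi$ are bounded by polynomials in $n$ and $|\theta|$. They and their conditional cumulants therefore have $L^p$ norms of polynomial growth. Setting any of them to zero off an overwhelming event changes it by $\cO(n^{-N})$ for every $N$. We use this without further comment.

For a family $\cG$, let $\overline\cG$ consist of the sequences which, for every $N$, are within $\cO(n^{-N})$ of a polynomial in $1/n$ and finitely many members of $\cG$. The polynomial may depend on $N$ but not on $n$.

We need two classical identities. The first \cite{LS} states that for disjoint non-empty index sets $I_1,\dots,I_r$,
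\begin{equation}\label{eq:LS}
\kappa\Big(\prod_{a\in I_1}Y_a,\dots,\prod_{a\in I_r}Y_a\Big)=\sum_\pi\prod_{J\in\pi}\kappa(Y_a:a\in J).
\end{equation}
Here $\pi$ runs over the partitions of $I_1\cup\dots\cup I_r$ whose blocks link $I_1,\dots,I_r$ into one connected set. The second \cite{Brillinger} states that for any $\sigma$-field $\mathcal E$,
\begin{equation}\label{eq:total}
\kappa(Z_1,\dots,Z_r)=\sum_\pi\kappa\big(\kappa(Z_a:a\in J\mid\mathcal E):J\in\pi\big),
\end{equation}
with $\pi$ running over all partitions of $\{1,\dots,r\}$.

\begin{lemma}\label{lem:regular}
Let $\cG$ be regular.
\begin{enumerate}
\item[(a)] Every $Y\in\cG$ satisfies $Y-\lim\E Y=\cO(n^{-1/2})$.
\item[(b)] $\overline\cG$ is regular and is closed under sums and products.
\item[(c)] Let $\mathcal H$ be a family with all moments finite, and let $\mathcal E$ be a sequence of $\sigma$-fields. If $n^{r-1}\kappa(Z_1,\dots,Z_r\mid\mathcal E)\in\overline\cG$ for all $r$ and all $Z_a\in\mathcal H$, then $\mathcal H$ is regular.
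\end{enumerate}
\end{lemma}

\begin{proof}
(a) The central moment of order $2p$ is a sum of products of cumulants over partitions without singletons. These have at most $p$ blocks, so the moment is $\cO(n^{-p})$. Moreover $\E Y-\lim\E Y=\cO(n^{-1})$.

(b) A linking partition in \eqref{eq:LS} has $\sum_{J\in\pi}(|J|-1)\ge r-1$. Hence products of members of $\cG$ form a regular family, and by multilinearity so do polynomials in them and in $1/n$. These polynomials are $\cO(1)$ by (a). By H\"older's inequality, errors of size $\cO(n^{-N})$ change their products and cumulants by $\cO(n^{-N})$. As $N$ is arbitrary, (b) follows.

(c) In \eqref{eq:total}, the inner cumulant of a block $J$ is $n^{1-|J|}$ times a member of $\overline\cG$. By (b), the outer cumulant supplies $n^{1-|\pi|}$ times an asymptotic series in $1/n$. The exponents add up to $1-r$.
\end{proof}

\begin{lemma}\label{lem:taylor}
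Suppose that the averages of tame functions of $y^t$ form a regular family $\cG_t$, with $\E\av\phi\to\nu_t(\phi)$. Let $\hat K$ be a symmetric matrix of such averages, with limit $K$, and let $\mathcal K$ be a closed ball of positive radius around $K$. Let $\psi(y,M)$ be smooth in $M\in\mathcal K$, with each $M$-derivative tame in $y$, uniformly on $\mathcal K$. Then $\{\hat K\in\mathcal K\}$ is overwhelming. For any overwhelming event $\Omega'$ contained in it, $1_{\Omega'}\av{\psi(\cdot,\hat K)}$ belongs to $\overline{\cG_t}$, and its mean tends to $\nu_t(\psi(\cdot,K))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular}(a), $\hat K-K=\cO(n^{-1/2})$, so the first claim follows from Markov's inequality. On $\Omega'$, Taylor's theorem gives
\[
\Big|\av{\psi(\cdot,\hat K)}-\sum_{|\beta|<N}\frac{(\hat K-K)^\beta}{\beta!}\av{\partial_M^\beta\psi(\cdot,K)}\Big|\le|\hat K-K|^N\av{\psi_N}
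\]
for some tame $\psi_N$. The right side is $\cO(n^{-N/2})$, and the sum is a polynomial in members of $\cG_t$. The case $N=1$ identifies the limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forward}}

We first recall Gaussian conditioning \cite{Bolthausen,BM}. Let $P_{w,t}$ be the orthogonal projection onto the span of the $h^s$ with $s\le t$ and $w(s)=w$. The matrix $W_wP_{w,t}$ is $\cF_t$-measurable. Given $\cF_t$, the matrices $W_w$ have the joint law of
\begin{equation}\label{eq:cond}
W_wP_{w,t}+\tilde W_w(I-P_{w,t}),
\end{equation}
where the $\tilde W_w$ are fresh independent standard Gaussian matrices. This follows by induction on $t$. Given $\cF_t$, the vector $h^{t+1}$ is known. For $w=w(t+1)$, the product $g^{t+1}$ reveals nothing new if $(I-P_{w,t})h^{t+1}=0$. Otherwise it reveals $\tilde W_we$, where $e$ is the unit vector in that direction, and $\tilde W_we$ is independent of $\tilde W_w(I-P_{w,t}-ee^\top)$.

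We now construct laws $\nu_t$ with all moments finite, overwhelming events $\Omega_t\in\cF_t$, and sets $B_w$ of steps $s\le t$. Each $\nu_t$ has $\nu_{t-1}$ as a marginal, and the following properties hold.
\begin{enumerate}
\item[(i)] The family $\cG_t$ of averages of tame functions of $y^t$ is regular, and $\E\av\phi\to\nu_t(\phi)$.
\item[(ii)] If $S$ is a Borel set with $\nu_t(S)=0$, then almost surely on $\Omega_t$ no $y_i^t$ lies in $S$.
\item[(iii)] Each $K_w$ is positive definite. On $\Omega_t$ we have $\|\hat K_w-K_w\|_{\rm op}\le\lambda_{\min}(K_w)/2$, and the $h^s$, $s\in B_w$, span the range of $P_{w,t}$.
\end{enumerate}
Conditions on empty matrices are vacuous. For $t=0$ the $y_i^0$ are independent standard Gaussian vectors. We take their law as $\nu_0$, the whole space as $\Omega_0$, and all $B_w$ empty.

For the step from $t-1$ to $t$, put $B=B_{w(t)}$. Let $K$ be the Gram matrix of $(\phi_s)_{s\in B\cup\{t\}}$ in $L^2(\nu_{t-1})$, and let $\hat K$ be its empirical version.

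\paragraph{Singular $K$.} The $\phi_s$ with $s\in B$ are linearly independent, so $\phi_t=\sum_{s\in B}c_s\phi_s$ holds $\nu_{t-1}$-almost everywhere for some constants $c_s$. By (ii), $h^t=\sum_sc_sh^s$ almost surely on $\Omega_{t-1}$. Let $\Omega_t$ be the part of $\Omega_{t-1}$ where this identity holds. There $g^t=\sum_sc_sg^s$, so $y^t_i=\Phi(y_i^{t-1})$ for a fixed linear map $\Phi$. Let $\nu_t$ be the image of $\nu_{t-1}$ under $\Phi$, and leave the sets $B_w$ unchanged.

Properties (ii) and (iii) carry over. On $\Omega_t$ we have $\av\phi=\av{\phi\circ\Phi}$. Thus $\cG_t\subset\overline{\cG_{t-1}}$, and (i) follows from Lemma~\ref{lem:regular}(b).

\paragraph{Non-singular $K$.} Add $t$ to $B_{w(t)}$, keeping the name $B$ for the old set. Let $\mathcal K$ be the closed operator norm ball of radius $\lambda_{\min}(K)/2$ around $K$. The event $\Omega_t=\Omega_{t-1}\cap\{\hat K\in\mathcal K\}$ is overwhelming, belongs to $\cF_{t-1}$, and satisfies (iii). For $M\in\mathcal K$ put
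\[
c(M)=M_{BB}^{-1}M_{Bt},\qquad \eta(M)=\big(M_{tt}-M_{tB}M_{BB}^{-1}M_{Bt}\big)^{1/2}.
\]
These functions are smooth, and $\eta$ is bounded away from zero. By \eqref{eq:cond}, on $\Omega_t$ and given $\cF_{t-1}$, the entries of $g^t$ have the joint law of
\begin{equation}\label{eq:step}
\sum_{s\in B}c_s(\hat K)\,g_i^s+\eta(\hat K)\,\xi_i ,
\end{equation}
with independent standard Gaussians $\xi_i$. Define $\nu_t$ from $\nu_{t-1}$ by the same formula with $K$ in place of $\hat K$.

If $\nu_t(S)=0$, then for $\nu_{t-1}$-almost every $y$ the section $\{g:(y,g)\in S\}$ is Lebesgue null. Since \eqref{eq:step} has a density, (ii) at time $t-1$ implies (ii) at time $t$.

To prove (i), let $\psi_1,\dots,\psi_r$ be tame. For fixed $y$ and $M$, let $\psi(y,M)$ be the joint cumulant, over a standard Gaussian $\xi$, of the variables
\[
\psi_a\Big(y,\ \sum_{s\in B}c_s(M)g^s+\eta(M)\xi\Big),\qquad a=1,\dots,r,
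\]
where the $g^s$ are coordinates of $y$. This cumulant is a polynomial in integrals of tame functions against a Gaussian density. Derivatives in $M$ act on the density alone. They multiply it by polynomials in $\xi$ and the $g^s$ whose coefficients are bounded on $\mathcal K$. Hence $\psi$ satisfies the hypothesis of Lemma~\ref{lem:taylor}, although the $\psi_a$ need not be continuous.

By the conditional independence in \eqref{eq:step}, on $\Omega_t$ we have
\[
n^{r-1}\kappa(\av{\psi_1},\dots,\av{\psi_r}\mid\cF_{t-1})=\av{\psi(\cdot,\hat K)}.
\]
So the left side belongs to $\overline{\cG_{t-1}}$, and $\cG_t$ is regular by Lemma~\ref{lem:regular}(c). The case $r=1$ gives $\E\av{\psi_1}\to\nu_t(\psi_1)$. This completes the induction.

\medskip
Take $\nu=\nu_T$ and $\Omega=\Omega_T$. Part (a) of Lemma~\ref{lem:forward} follows from (iii). Lemma~\ref{lem:taylor}, with $\psi(y,M)$ an entry of $M^{-1}$, shows that the entries of $1_\Omega\hat K_w^{-1}$ lie in $\overline{\cG_T}$. Part (b) then follows from Lemma~\ref{lem:regular}(a) and (b). \qed

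\section{Feynman rules and cumulants}\label{app:rules}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Expand each factor of $X_G$ by Lemma~\ref{lem:tree}, which produces an overall factor $n^{-m/2}$, and sum over the $\mu_e$. The two lines marked by an edge give zero unless they carry the same weight matrix or vector. In that case they give $\delta_{ik}$ for $U$- and $V$-lines, and
\[
\sum_\mu\partial_\mu A_{ij}\,\partial_\mu A_{kl}=n^{-1}\delta_{ik}\delta_{jl}
\]
for $W$-lines.

Now condition on $\cF$. The node factors and indicators are then fixed. The entries on the unmarked $V$- and $W$-lines are jointly Gaussian, and different matrices and vectors are independent. The vectors $V_r$ are still standard Gaussian. By \eqref{eq:cond} and Lemma~\ref{lem:forward}(a), on $\Omega$ the matrix $A=A_w$ satisfies
\begin{align}
\E[A_{ij}\mid\cF]&=\frac1n\sum_{s,t\in B_w}g^s_i\,(\hat K_w^{-1})_{st}\,h^t_j,\label{eq:mean}\\
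\operatorname{Cov}(A_{ij},A_{kl}\mid\cF)&=\frac1n\delta_{ik}\delta_{jl}-\frac1{n^2}\delta_{ik}\sum_{s,t\in B_w}h^s_j\,(\hat K_w^{-1})_{st}\,h^t_l .\label{eq:cov}
\end{align}
By Wick's theorem, the conditional expectation is a sum over partitions of the unmarked $V$- and $W$-lines into singletons and pairs, in which no $V$-line is a singleton. Split each covariance \eqref{eq:cov} into its two summands. Call two $W$-lines \emph{paired} if they receive the first summand, and \emph{tied} if they receive the second. Finally, expand the sums over $s$ and $t$. The resulting terms are the $\tau$ of the lemma.

Fix a term. Let $\Gamma_\tau$ have as its vertices the classes of nodes whose indices are equated by Kronecker deltas. Give it one edge for each pair of $W$-lines, marked or not, one for each singleton, and one for each tied line. By the displayed formulas, the term contains exactly one factor $1/n$ per edge. Every other factor is a constant, an entry of some $\hat K_w^{-1}$, or a tame function of a single $y_i$. The sums over the indices of different classes are unrestricted, so they factorize, and each class gives $n$ times an average. The term therefore equals $n^{\chi_\tau-m/2}Y_\tau$, where $\chi_\tau$ is the Euler characteristic of $\Gamma_\tau$ and $Y_\tau$ is a monomial.

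If we forget the decorations and regard tied lines as unpaired, we obtain a Feynman diagram $\gamma$. The graph $\Gamma_\tau$ arises from $\Gamma(\gamma)$ by identifying the upper ends of tied lines. Hence $\chi_\tau\le\chi(\gamma)$. For odd $m$ the $V$-lines cannot all be paired, and there are no terms.

For the conditional cumulant we use \eqref{eq:LS} in place of Wick's theorem. It keeps exactly those terms whose covariances link all $r$ clusters. The nodes of one cluster are already connected in $\Gamma_\tau$, and every covariance, including a tie, identifies an endpoint of one line with an endpoint of the other. So $\Gamma_\tau$ is connected, and $\chi_\tau\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Put $Z_a=n^{k_a/2-1}X_{G_a}$, where $G_a$ has $k_a$ vertices. Choose any $j$ of these variables, with repetition allowed, and let $m'$ be their total number of vertices. Then
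\[
n^{j-1}\kappa(Z_{a_1},\dots,Z_{a_j}\mid\cF)=n^{m'/2-1}\kappa(X_{G_{a_1}},\dots,X_{G_{a_j}}\mid\cF).
\]
On $\Omega$ the right side equals $\sum_\tau n^{\chi_\tau-1}Y_\tau$ with integers $\chi_\tau\le1$, so it belongs to $\overline{\cG_T}$. By Lemma~\ref{lem:regular}(c), the $Z_a$ form a regular family. Undoing the normalization proves the theorem.
\end{proof}

\section{Optimality of the exponent}\label{app:opt}

We prove Theorem~\ref{thm:main}(b). A node never emits more lines than the largest degree in $G$, so we may assume that $q$ is finite. Let every input be the image with all entries equal to one. For every $\theta$, the activations of a layer then agree at all pixels, and max pooling always selects the first pixel of its window.

\paragraph{A truncated polynomial model.} Run the forward pass with $\sigma_*(z)=(1+z)^{2q}$. Define $X_G^*$ by the tree formula of Lemma~\ref{lem:tree} for $\sigma_*$, but keep only the trees whose nodes emit at most $q$ lines. The proofs of Lemmas~\ref{lem:forward} and~\ref{lem:rules} use only the tree formula and tameness. Therefore $\E X_G^*=n^{s_*}(a_0^*+o(1))$, with $a_0^*$ given by \eqref{eq:lead}. We claim that $a_0^*>0$.

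When all activations are multiplied out, $X_G^*$ becomes a combination, with non-negative coefficients, of index sums of products of weights. Every Wick pairing of these weights contributes a non-negative amount to the unconditional mean. It is thus enough to find one contribution of order $n^{s_*}$.

Take a diagram $\gamma$ that maximizes $\chi$. Decorate it with one fixed matrix $A$ in each layer, one fixed vector $U_b$, one fixed vector $V_r$, and the selected pixels in max pooling. Consider a node with index $i$ that emits $j$ lines, of which $j'\ge1$ are unpaired $W$-lines. Its factor is a positive multiple of $(1+\tilde\alpha_i)^{2q-j}$. Since $j'\le j\le2q-j$, this contains the term $\tilde\alpha_i^{\,j'}$. Every activation has a positive constant term as a polynomial in the weights, so $\tilde\alpha_i$ contains a positive multiple of $\sum_kA_{ik}$. We keep the term $(\sum_kA_{ik})^{j'}$ from this node, and the positive constant term from every other node.

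Now pair each unpaired line $A_{il}$ with one of the new sums at its upper end. This gives $\sum_k\E[A_{ik}A_{il}]=1/n$ and puts no constraint on $i$ or $l$. Pair the remaining lines as in $\gamma$. The contribution is $c\,n^{\chi(\gamma)-m/2}$, with $c>0$ independent of $n$. Hence $a_0^*>0$.

\paragraph{Passing to a spline.} For $0<\varepsilon\le1$, take the step function that equals $\sigma_*^{(q)}(\varepsilon\lfloor z/\varepsilon\rfloor)$ on $[-1/\varepsilon,1/\varepsilon)$ and vanishes elsewhere. Let $\sigma_\varepsilon$ be its $q$-fold antiderivative with $\sigma_\varepsilon^{(j)}(0)=\sigma_*^{(j)}(0)$ for $j<q$. This is an activation of degree at most $q$ and of class $C^{q-1}$. For $0\le j\le q$, the functions $\sigma_\varepsilon^{(j)}$ converge to $\sigma_*^{(j)}$ locally uniformly as $\varepsilon\to0$, and they obey a polynomial bound independent of $\varepsilon$.

With our inputs, each matrix of layer $\ell$ multiplies only the one vector $\alpha^{(\ell-1)}$. So under $\nu$ we have $g^t=\sqrt{K_\ell}\,\xi_{w(t)}$ for all steps $t$ of that layer. Here $K_\ell=\nu\big((\alpha^{(\ell-1)})^2\big)$, and the $\xi_w$ are standard Gaussians, independent of each other and of the first layer weights.

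For $\sigma_*$, each activation is a polynomial in these Gaussians with positive constant term, so all $K_\ell$ are positive. By dominated convergence and induction on $\ell$, the numbers $K_\ell$ for $\sigma_\varepsilon$ converge to those for $\sigma_*$. For small $\varepsilon$, each $B_w$ therefore consists of the first step that uses $w$, and the sum \eqref{eq:lead} runs over the same terms in both models. Each term is a constant times a product of numbers $K_\ell^{-1}$ and of Gaussian integrals, and these integrals also converge by dominated convergence. So the coefficient $a_0$ of $\sigma_\varepsilon$ tends to $a_0^*>0$. Any sufficiently small $\varepsilon$ gives the required activation. \qed

\section{Piecewise linear networks}\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}(a)]
Here $\sigma'$ is bounded and $|\sigma(z)|\le c(1+|z|)$. An activation vector computed from the first $j$ levels therefore has norm at most $c\Lambda^j\sqrt n$.

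For $q=1$ every derivative tree is a path, along which the levels decrease. The two lines marked by an edge must have the same level. Each non-zero term of $X_G$ thus determines a labelling.

Cut the paths at their marked lines. A piece between two cuts is a product of matrices $A$ and bounded diagonal matrices. The top piece is a row vector $V_r^\top$ times such a product, and the bottom piece is an activation vector. An uncut path is $V_r\cdot\alpha_r^{(D)}$. Apart from the explicit $V_r$, none of these objects depends on the readout.

Summing over $\mu_e$ joins the pieces as in Definition~\ref{def:curves}, with a factor $1/n$ if $e$ marks $W$-lines. If $e$ has level $d$ or $0$, there is no such factor, but the two pieces above it, or below it, are empty and form an arc. We give that arc the value $n$, and give $e$ the factor $1/n$ as well. Up to a bounded coefficient, the term is then
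\begin{equation}\label{eq:curves}
n^{-m/2-|E|}\prod_{\text{curves and arcs}}(\text{value}).
\end{equation}

We bound the values, leaving aside powers of $\Lambda$, of which each path supplies at most $d$. A closed curve is the trace of a matrix of bounded operator norm, so it is $\cO(n)$. There are $R$ arcs with two output ends and, by counting ends, $R$ arcs with two input ends. Each is a bounded bilinear form in two vectors whose norms are $\cO(\sqrt n)$ in every $L^p$, or has the value $n$. Each of the other $m-2R$ arcs has the form $V_r\cdot z$, where $z$ does not depend on $V$ and $|z|=\cO(\sqrt n)$. It is therefore a centered Gaussian with standard deviation $\cO(\sqrt n)$.

By H\"older's inequality, the $L^p$ norm of \eqref{eq:curves} over $V$ is at most $c\Lambda^{md}$ times
\[
n^{-m/2-|E|+L+2R+(m-2R)/2}=n^{L+R-|E|}.
\]
The number of terms does not depend on $n$, which proves (a).
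\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}(b)]
For Gaussian weights $\Lambda$ has bounded moments, because $\mathbb P(\|W\|_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$ \cite{DS}. Part (a) and Theorem~\ref{thm:main}(b) then give $s_*\le\rho(G)$. Suppose that $\rho(G)$ is finite. We show that $C\ge c\,n^{\rho(G)}$, with $c>0$, in the two cases of the theorem. Since $s_*$ does not change when max pooling is replaced by average pooling, Theorem~\ref{thm:main}(a) then gives $s_*=\rho(G)$ for every architecture, and $a_0>0$ in these two cases.

\emph{Linear networks.} For positive inputs, $f$ is a polynomial in the weights with non-negative coefficients. It contains a positive multiple of $n^{-1/2}V_r^\top A_{d-1}\cdots A_1U_b$, with one fixed matrix $A_j$ at each level. Keep only this part of each factor, and only the term of an optimal labelling. That term has the form \eqref{eq:curves}, with the bottom pieces written out down to $U_b$. As before, it is enough to exhibit one Wick pairing.

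Each curve or arc is a word in the $A_j$ and $A_j^\top$ that follows a walk up and down the layers. Wherever the walk turns back, the word contains adjacent letters $A_jA_j^\top$ or $A_j^\top A_j$. Pairing these two letters replaces them by the identity. Repeat this until no turn is left.

A closed curve reduces to $\operatorname{tr}I=n$. A non-empty arc with two ends of the same kind reduces to $|V_r|^2$ or $|U_b|^2$, whose pairing gives $n$. The remaining $m-2R$ arcs reduce to $V_r^\top A_{d-1}\cdots A_1U_b$. Their number is even, and two of them, paired letter by letter, give $n$. The total contribution is $c\,n^{L+R-|E|}$.

\emph{ReLU networks.} Let $X(\theta,J)$ be the value of $X_G$ when the gates are frozen to diagonal $0/1$ matrices $J=(J_1,\dots,J_d)$. All factors use the same gates, as the inputs are equal. For diagonal sign matrices $S=(S_1,\dots,S_d)$, define $S\theta$ by
\[
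U_b\to S_1U_b,\qquad A_j\to S_{j+1}A_jS_j,\qquad V\to S_dV .
\]
This orthogonal map preserves the law of $\theta$ and the frozen network function. Hence $X(S\theta,J)=X(\theta,J)$.

Draw $S$ uniformly and independently of $\theta$. The $j$-th pre-activation of the network with parameters $S\theta$ is $S_jz_j$, where $z_j$ depends only on $\theta$ and on the gates $J_1,\dots,J_{j-1}$ of that network. For almost every $\theta$, the vector $z_j$ has no zero entry unless one of these gate matrices is zero. So, given $\theta$, the gates are independent fair coin flips up to the first layer that is entirely off. If there is such a layer, then $X=0$ whatever the later gates are.

It follows that $C=\E X(\theta,J)$, where $J$ consists of fair coin flips independent of $\theta$. Each monomial of $X$ contains at most $md$ gates, and its weight part has non-negative mean. Thus $C$ is at least $2^{-md}$ times the correlation function of the linear network. By rotation invariance of the first layer we may take the common input to have positive entries, and the previous case applies.
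\end{proof}

\end{document}
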